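\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,hyperref}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\re}{Re}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\calA}{\mathcal A}
\newcommand{\calB}{\mathcal B}
\newcommand{\calL}{\mathcal L}
\newcommand{\calT}{\mathcal T}
\newcommand{\calX}{\mathcal X}

\title{An energy proof of the admissibility criterion\\
for retarded diagonal systems with scalar input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kapica, Partington and Zawiski on the
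system $\dot z(t)=Az(t)+A_1z(t-\tau)+Bu(t)$, where $A$ is a diagonal generator
on $l^2$, $A_1$ is bounded and diagonal, and $u\in L^2(0,\infty;\CC)$. The
theorem gives infinite-time admissibility when each pair of eigenvalues of $A$
and $A_1$ lies in an explicit region and the sequence representing $B$ is square
summable with explicit weights. We keep its hypotheses and constants. The
estimate comes from two elementary differential identities, and it requires no
information about characteristic roots and no contour integration.
\end{abstract}

\noindent{\bf 2020 Subject Classification:} 34K30, 34K35, 47D06, 93C23

\section{Introduction}

When the evolution of a system depends on its past, the state has to include a
piece of the trajectory. An estimate of the response to an input must then
control this piece as well as the present value. We consider such estimates for
\begin{equation}\label{eq:system}
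\dot z(t)=Az(t)+A_1z(t-\tau)+Bu(t),\qquad t\ge0,
\end{equation}
where $\tau>0$, $A$ is a diagonal generator of a $C_0$-semigroup on $l^2$, $A_1$
is bounded and diagonal, $u\in L^2(0,\infty;\CC)$, and $B$ may be unbounded.
Infinite-time admissibility means that the state reached from rest is bounded by
a multiple of $\|u\|_{L^2}$, uniformly in time.

For diagonal systems without delay, admissibility is described by Carleson
measures \cite{HoRussell,Weiss}. Systems with a pure delay were treated by
Partington and Zawiski \cite{PZ}. For \eqref{eq:system}, Kapica, Partington and
Zawiski \cite{KPZ} proved that a condition $\sum_k|b_k|^2J_k<\infty$ is
sufficient, provided that the eigenvalues of $A$ and $A_1$ lie in a prescribed
region. Here $(b_k)$ represents $B$, and $J_k$ is an explicit function of the
$k$-th eigenvalues. Their proof uses the theorem of \cite{KZ} to place the
characteristic roots in the left half-plane. It then evaluates a frequency
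integral by residues in three cases, following \cite{WM}, and returns to the
time domain through Hardy spaces.

A shorter way to evaluate integrals of this kind is well known. One solves a
boundary value problem for the autocorrelation of the fundamental solution, also
called the delay Lyapunov function \cite{CI,KM,JVM,Kharitonov}; see \cite{AV}
for recent work involving scalar equations with complex coefficients. This
replaces the residue calculation, but the convergence of the integrals has to be
established separately, by a stability theorem. Exact stability criteria for the
real scalar equation have also been obtained from Lyapunov functionals
\cite{IW,EM}.

In the proof below there is no separate stability step. A single calculation,
on a finite time interval, gives the uniform bound together with its constant.
The constant has the form
\[
J=\frac{\varphi(\tau)}{2(\varphi'(\tau)-\re\eta)},
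\]
where $\eta$ is the rotated delay coefficient and $\varphi$ solves a second
order equation with constant coefficients. The assumption on the eigenvalues is
used only to see that $\varphi>0$ on $[0,\tau]$ and $\varphi'(\tau)>\re\eta$.

The calculation combines two classical devices. The first is to compare an
equation with its time reversal, as in Hermite's stability test; see \cite{WT}
for differential equations and \cite{Sakhnovich} for entire functions. The
second is the Legendre--Jacobi completion of a square by means of a Riccati
equation \cite[Chapter 5]{GF}. We are not aware of an earlier use of this
combination for admissibility. The theorem itself, and the scheme of estimating
each coordinate and summing, belong to \cite{PZ,KPZ}. No result of
\cite{PZ,KPZ,KZ} is used in the proofs.

Section~\ref{sec:prelim} describes the state space and defines admissibility.
Section~\ref{sec:main} proves the estimate for one component and then the main
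result, Theorem~\ref{thm:main}. Section~\ref{sec:examples} contains two
examples. The Appendix checks that $J$ also equals the frequency integral of
\cite{KPZ}, so that either description of the weights may be used.

\section{Preliminaries}\label{sec:prelim}

Let $X=l^2$, with standard basis $(e_k)$. Let $Ae_k=\lambda_ke_k$, on the
maximal domain, and $A_1e_k=\gamma_ke_k$. Throughout,
$\sup_k\re\lambda_k<\infty$ and $\sup_k|\gamma_k|<\infty$. We write $W^{1,2}$
for the usual Sobolev space and take $\Arg\eta\in(-\pi,\pi]$.

\subsection{The extended state space}

The state of \eqref{eq:system} at time $t$ is the pair formed by $z(t)$ and the
history $z_t=z(t+\cdot)$ on $[-\tau,0]$. On the Hilbert space
$\calX=X\oplus L^2(-\tau,0;X)$ define
\[
\calA\binom xf=\binom{Ax+A_1f(-\tau)}{f'},\qquad
D(\calA)=\Big\{\binom xf\in D(A)\times W^{1,2}(-\tau,0;X):f(0)=x\Big\}.
\]
Since $A$ is a generator and $A_1$ is bounded, $\calA$ generates a
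$C_0$-semigroup $(\calT(t))_{t\ge0}$ on $\calX$ \cite[Section 3.3.3]{BP}. We
need this standard fact in order to state the problem.

Fix a large real $s_0\in\rho(\calA)$, and let $\calX_{-1}$ be the completion of
$\calX$ in the norm $\|(s_0-\calA)^{-1}\cdot\|_{\calX}$. The semigroup extends
to $\calX_{-1}$ \cite[Section 2.10]{TW}, and we keep the notation $\calT(t)$.

\subsection{Admissibility}

We identify an operator $\calB\in\calL(\CC,\calX_{-1})$ with an element of
$\calX_{-1}$. The state reached from rest under the input $u$ is
\[
\Phi_tu=\int_0^t\calT(t-s)\calB u(s)\,ds\in\calX_{-1}.
\]

\begin{defn}
The operator $\calB$ is \emph{infinite-time admissible} if there is a constant
$K$ such that $\Phi_tu\in\calX$ and $\|\Phi_tu\|_{\calX}\le K\|u\|_{L^2}$ for
all $t\ge0$ and $u\in L^2(0,\infty;\CC)$.
\end{defn}

In this case the integral $\Phi_\infty u=\int_0^\infty\calT(s)\calB u(s)\,ds$
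converges in $\calX$ and obeys the same bound. Indeed, its part over $[t_1,t_2]$
equals $\Phi_{t_2}w$, where $w(s)=u(t_2-s)$ for $0<s<t_2-t_1$ and $w=0$
elsewhere. That part therefore has norm at most $K\|u\|_{L^2(t_1,t_2)}$.

\section{Retarded diagonal systems}\label{sec:main}

Let $P_k$ be the orthogonal projection of $\calX$ which keeps the $k$-th
coordinate of both entries. It preserves $D(\calA)$ and commutes with $\calA$,
hence with the resolvent and with $\calT(t)$. So $P_k$ extends to $\calX_{-1}$,
and $v=\sum_kP_kv$ in $\calX_{-1}$ for every $v\in\calX_{-1}$. The notation
$\calB=\binom{(b_k)}0$ means that $P_k\calB=\binom{b_ke_k}0$ for all $k$.

\begin{rem}\label{rem:B}
Such a $\calB\in\calX_{-1}$ exists exactly when
$\sum_k|b_k|^2/(1+|\lambda_k|^2)<\infty$. This is because the vectors
$(s_0-\calA)^{-1}\binom{e_k}0
=(s_0-\lambda_k-\gamma_ke^{-s_0\tau})^{-1}\binom{e_k}{e^{s_0\cdot}e_k}$
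are orthogonal, with norms comparable to $(1+|\lambda_k|)^{-1}$.
\end{rem}

Given $u\in L^2(0,\infty;\CC)$, solving on successive intervals of length $\tau$
gives a unique $z_k\in W^{1,2}_{\rm loc}(\RR)$ such that
\begin{equation}\label{eq:component}
z_k'(t)=\lambda_kz_k(t)+\gamma_kz_k(t-\tau)+b_ku(t)\quad\text{for a.e. }t>0,
\qquad z_k(t)=0\quad\text{for }t\le0.
\end{equation}
The function $v(t)=\binom{z_k(t)e_k}{z_k(t+\cdot)e_k}$ is locally absolutely
continuous in $\calX$ and continuous in the graph norm of $\calA$. It satisfies
$v(0)=0$ and $v'=\calA v+P_k\calB u$ almost everywhere. By variation of
constants,
\begin{equation}\label{eq:coordinates}
P_k\Phi_tu=\binom{z_k(t)e_k}{z_k(t+\cdot)e_k}.
\end{equation}

\subsection{A single component}

We drop the index $k$ and write
\[
\lambda=a+i\beta,\qquad \eta=\gamma e^{-i\beta\tau},\qquad \kappa=a^2-|\eta|^2 .
\]
We first recall the region $\Lambda_{\tau,a}$ of \cite{KZ,KPZ}, for $a<1/\tau$.
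If $\eta\ne0$ and $|\eta|\ge|a|$, define $\omega\ge0$ and $\theta\in[0,\pi]$ by
\[
-a+i\omega=|\eta|e^{i\theta},\qquad\text{so that}\quad
\omega=\sqrt{|\eta|^2-a^2}.
\]
Then $\Lambda_{\tau,a}$ consists of the disc $\{|\eta|<-a\}$, which is empty for
$a\ge0$, together with those $\eta\neq0$, $|\eta|\ge|a|$, for which
\begin{equation}\label{eq:region}
\re\eta+a<0,\qquad \theta+\omega\tau<|\Arg\eta|,\qquad |\eta|<\rho_\pi .
\end{equation}
Here $\rho_\pi>|a|$ is the value of $|\eta|$ at which $\theta+\omega\tau=\pi$;
we shall not need this last restriction. In \cite{KPZ} the angle $\theta$ is
written as $\arctan(-\omega/a)$, $\pi/2$ or $\pi+\arctan(-\omega/a)$, according
as $a<0$, $a=0$ or $a>0$.

Let $\varphi$ be the real function determined by
\begin{equation}\label{eq:phi}
\varphi''=\kappa\varphi,\qquad\varphi(0)=1,\qquad\varphi'(0)=-a .
\end{equation}
According as $|\eta|<|a|$, $|\eta|=|a|$ or $|\eta|>|a|$, the value
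$\varphi(\sigma)$ is
\begin{equation}\label{eq:phi-explicit}
\cosh\nu\sigma-\frac a\nu\sinh\nu\sigma\quad(\nu=\sqrt\kappa),\qquad
1-a\sigma,\qquad\text{or}\qquad
\cos\omega\sigma-\frac a\omega\sin\omega\sigma .
\end{equation}

\begin{lem}\label{lem:positive}
If $a<1/\tau$ and $\eta\in\Lambda_{\tau,a}$, then $\varphi>0$ on $[0,\tau]$ and
$\varphi'(\tau)>\re\eta$.
\end{lem}

\begin{proof}
If $|\eta|\le|a|$, then $-|a|\le\re\eta<-a$, so $a<0$. By
\eqref{eq:phi-explicit}, $\varphi\ge1$ and $\varphi'\ge-a>\re\eta$ on
$[0,\tau]$.

If $|\eta|>|a|$, then
$\varphi(\sigma)=\frac{|\eta|}{\omega}\sin(\theta+\omega\sigma)$ and
$0<\theta<\theta+\omega\tau<|\Arg\eta|\le\pi$. Hence $\varphi>0$ on $[0,\tau]$,
and $\varphi'(\tau)=|\eta|\cos(\theta+\omega\tau)>|\eta|\cos\Arg\eta=\re\eta$.
\end{proof}

For $\eta\in\Lambda_{\tau,a}$ we may therefore define the positive number
\begin{equation}\label{eq:J}
J=\frac{\varphi(\tau)}{2\big(\varphi'(\tau)-\re\eta\big)}=
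\begin{cases}
\dfrac{a\sinh\nu\tau-\nu\cosh\nu\tau}
{2\nu(\re\eta+a\cosh\nu\tau-\nu\sinh\nu\tau)},&|\gamma|<|a|,\\[3mm]
\dfrac{a\tau-1}{2(\re\eta+a)},&|\gamma|=|a|,\\[3mm]
\dfrac{a\sin\omega\tau-\omega\cos\omega\tau}
{2\omega(\re\eta+a\cos\omega\tau+\omega\sin\omega\tau)},&|\gamma|>|a|.
\end{cases}
\end{equation}
These are the three constants $J_a$, $J_e$, $J_\gamma$ of
\cite[Section 3.1]{KPZ}.

\begin{thm}\label{thm:component}
Let $a<1/\tau$ and $\eta\in\Lambda_{\tau,a}$. Then the solution $z$ of
\eqref{eq:component} satisfies
\begin{equation}\label{eq:bound}
|z(t)|^2\le|b|^2J\int_0^t|u(s)|^2\,ds,\qquad t\ge0 .
\end{equation}
\end{thm}

\begin{proof}
Replacing $z(s)$ by $e^{-i\beta s}z(s)$ and $u(s)$ by $be^{-i\beta s}u(s)$, we
may assume that
\[
u=z'-az-\eta y,\qquad\text{where } y(s)=z(s-\tau),
\]
and take $b=1$. Write $L[f]=|f'|^2+\kappa|f|^2$. All identities between
derivatives below hold almost everywhere.

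1. \emph{Comparison with the reversed equation.} Expanding the squares gives
\begin{align*}
|z'-az-\eta y|^2
&=|z'|^2+a^2|z|^2+|\eta|^2|y|^2-a(|z|^2)'-2\re(\eta y\bar z')
+2a\re(\eta y\bar z),\\
|y'+ay+\bar\eta z|^2
&=|y'|^2+a^2|y|^2+|\eta|^2|z|^2+a(|y|^2)'+2\re(\eta y'\bar z)
+2a\re(\eta y\bar z).
\end{align*}
Subtracting, we obtain
\begin{equation}\label{eq:first}
|u|^2-|y'+ay+\bar\eta z|^2
=L[z]-L[y]-\big(a|z|^2+a|y|^2+2\re(\eta y\bar z)\big)'.
\end{equation}
Fix $t\ge0$. Put $f(\sigma)=z(t-\tau+\sigma)$ for $0\le\sigma\le\tau$, and
$p=f(\tau)=z(t)$. Integrate \eqref{eq:first} over $[0,t]$. Since $z$ vanishes on
$(-\infty,0]$, the integral of $L[z]-L[y]$ is $\int_{t-\tau}^tL[z]$, and
\begin{equation}\label{eq:step1}
\int_0^t|u|^2\ge\int_0^\tau L[f]
-a\big(|f(0)|^2+|p|^2\big)-2\re\big(\eta f(0)\bar p\big).
\end{equation}

2. \emph{Completing the square.} By Lemma~\ref{lem:positive} we can define, on
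$[0,\tau]$,
\[
r=\frac{\varphi'}{\varphi},\qquad
G=r\big(|f|^2+|p|^2\big)-\frac2\varphi\re(\eta f\bar p),\qquad
g=rf-\frac{\bar\eta p}{\varphi}.
\]
By \eqref{eq:phi}, the function $\kappa\varphi^2-(\varphi')^2$ is constant and
equal to $-|\eta|^2$. Thus $r'=\kappa-r^2=-|\eta|^2/\varphi^2$, and
\begin{align}
G'&=2\re(f'\bar g)+(\kappa-r^2)|f|^2-\frac{|\eta|^2|p|^2}{\varphi^2}
+\frac{2r}{\varphi}\re(\eta f\bar p)\notag\\
&=2\re(f'\bar g)+\kappa|f|^2-|g|^2
\;=\;L[f]-|f'-g|^2.\label{eq:second}
\end{align}
As $\varphi(0)=1$ and $r(0)=-a$, the boundary terms in \eqref{eq:step1} add up
to $G(0)$. Hence
\[
\int_0^t|u|^2\ge G(0)+\int_0^\tau L[f]\ge G(\tau)
=\frac{2(\varphi'(\tau)-\re\eta)}{\varphi(\tau)}\,|p|^2=\frac{|z(t)|^2}{J}.
\qedhere
\]
\end{proof}

\begin{rem}
The expressions $z'-az-\eta y$ and $y'+ay+\bar\eta z$ have the symbols
$s-a-\eta e^{-s\tau}$ and $(s+a)e^{-s\tau}+\bar\eta$. These have the same modulus
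on the imaginary axis, which is what suggests that the difference
\eqref{eq:first} should be the time derivative of a function of the state.
\end{rem}

The next statement identifies \eqref{eq:J} with the second description of the
constant given in \cite{KPZ}. It is proved in the Appendix and is not used in
the proof of Theorem~\ref{thm:main}.

\begin{prop}\label{prop:integral}
Let $a<1/\tau$ and $\eta\in\Lambda_{\tau,a}$. For $b\ne0$, $J$ is the smallest
constant for which \eqref{eq:bound} holds for all $t$ and $u$. Moreover,
\begin{equation}\label{eq:integral}
J=\frac1{2\pi}\int_{-\infty}^\infty
\frac{d\xi}{|i\xi-\lambda-\gamma e^{-i\xi\tau}|^2}.
\end{equation}
\end{prop}

\subsection{The whole system}

We can now prove the main theorem of \cite[Section 3.2]{KPZ}, with the bound
obtained in its proof there.

\begin{thm}\label{thm:main}
Let $\tau>0$, let $(\gamma_k)$ be bounded, and let $\lambda_k=a_k+i\beta_k$
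satisfy
\[
a_k<\frac1\tau\quad\text{and}\quad
\gamma_ke^{-i\beta_k\tau}\in\Lambda_{\tau,a_k}\qquad\text{for all }k.
\]
Let $J_k$ be the constant \eqref{eq:J} for the pair $(\lambda_k,\gamma_k)$, and
let $\calB=\binom{(b_k)}0\in\calL(\CC,\calX_{-1})$. If
$\sum_k|b_k|^2J_k<\infty$, then $\calB$ is infinite-time admissible, and
\[
\|\Phi_tu\|_{\calX}^2\le(1+\tau)\Big(\sum_k|b_k|^2J_k\Big)\|u\|_{L^2}^2
\qquad\text{for } 0\le t\le\infty,\ u\in L^2(0,\infty;\CC).
\]
\end{thm}

\begin{proof}
For finite $t$, \eqref{eq:coordinates} and Theorem~\ref{thm:component} give
\[
\|P_k\Phi_tu\|_{\calX}^2=|z_k(t)|^2+\int_{t-\tau}^t|z_k(s)|^2\,ds
\le(1+\tau)|b_k|^2J_k\|u\|_{L^2}^2 .
\]
So the orthogonal series $\sum_kP_k\Phi_tu$ converges in $\calX$, and its sum
obeys the stated bound. This sum is $\Phi_tu$, because the series converges to
$\Phi_tu$ in $\calX_{-1}$. The case $t=\infty$ follows as explained at the end
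of Section~\ref{sec:prelim}.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Real parts tending to $-\infty$}

Suppose that $|\gamma|<-a$. Then $\varphi\ge1$, $r>0$ and
$r^2=\kappa+|\gamma|^2/\varphi^2$, so
$|a|-|\gamma|\le\sqrt\kappa\le r(\tau)\le|a|$. Since
$1/(2J)=r(\tau)-\re\eta/\varphi(\tau)$, we get
\[
\Big|\frac1{2J}-|a|\Big|\le2|\gamma| .
\]
If $a_k\to-\infty$, then $|\gamma_k|<-a_k$ for all large $k$, and so
$2|a_k|J_k\to1$. Assume that
$\gamma_ke^{-i\beta_k\tau}\in\Lambda_{\tau,a_k}$ and $a_k<1/\tau$ for the
finitely many other indices. The summability condition in
Theorem~\ref{thm:main} is then equivalent to
\[
\sum_k\frac{|b_k|^2}{1+|a_k|}<\infty,
\]
which also gives $\calB\in\calX_{-1}$ by Remark~\ref{rem:B}. For the delayed
heat equation of \cite[Section 4]{KPZ} we have $\lambda_k=-k^2$. Under the same
assumption on the first $\gamma_k$, every bounded sequence $(b_k)$ therefore
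gives an infinite-time admissible control operator.

\subsection{Pure delay}

Let $\lambda_k=0$ and $\gamma_k\in\Lambda_{\tau,0}$ for all $k$. Then
$\varphi(\sigma)=\cos(|\gamma_k|\sigma)$, and Theorem~\ref{thm:main} applies
with
\[
J_k=\frac{-\cos(|\gamma_k|\tau)}
{2\big(\re\gamma_k+|\gamma_k|\sin(|\gamma_k|\tau)\big)} .
\]
This is the criterion of \cite[Section 4.2]{KPZ} for the systems studied in
\cite{PZ}.

\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:integral}}

We use the autocorrelation method of \cite{CI,KM}. The square integrability that
it requires is supplied by Theorem~\ref{thm:component}.

As before, we may take $\lambda=a$, $\gamma=\eta$ and $b=1$; in
\eqref{eq:integral} this translates $\xi$ by $\beta$. Let $h$ be the fundamental
solution: $h=0$ on $(-\infty,0)$, $h(0)=1$, and $h'=ah+\eta h(\cdot-\tau)$ on
$(0,\infty)$. Since $z(t)=\int_0^th(t-s)u(s)\,ds$, the best constant in
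\eqref{eq:bound} is $\int_0^\infty|h|^2$. Thus $h\in L^2$, and by its equation
$h\in W^{1,2}(0,\infty)$. Taking Fourier transforms gives
$(i\xi-a-\eta e^{-i\xi\tau})\hat h(\xi)=1$ almost everywhere. By Plancherel's
theorem, the right side of \eqref{eq:integral} equals $\|h\|_{L^2}^2$.

It remains to show that $R(0)=J$, where
$R(\sigma)=\int_0^\infty h(t+\sigma)\overline{h(t)}\,dt$. We have
$R(-\sigma)=\overline{R(\sigma)}$. On $[0,\infty)$ the function $R$ is
continuously differentiable, with
\[
R'(\sigma)=aR(\sigma)+\eta R(\sigma-\tau),\qquad
2\re R'(0)=\int_0^\infty(|h|^2)'=-1 .
\]
Put $W(\sigma)=R(\tau-\sigma)$. On $[0,\tau]$ we then have
$R'=aR+\eta\overline W$ and $W'=-aW-\eta\overline R$, whence $W''=\kappa W$. So
the Wronskian $W'\varphi-W\varphi'$ is constant. Its values at $0$ and $\tau$
give
\[
-\eta R(0)=-R'(0)\varphi(\tau)-R(0)\varphi'(\tau).
\]
Taking real parts, we find $2R(0)(\varphi'(\tau)-\re\eta)=\varphi(\tau)$, that
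is, $R(0)=J$.\qed

\begin{thebibliography}{99}

\bibitem{AV}
I.~V. Aleksandrova and J.~J.~L. Vel\'azquez, \emph{Construction of the delay
Lyapunov function for a scalar periodic equation with delay},
arXiv:2612.07199 (2026).

\bibitem{BP}
A.~B\'atkai and S.~Piazzera, \emph{Semigroups for Delay Equations}, Research
Notes in Mathematics, vol.~10, A K Peters, 2005.

\bibitem{CI}
W.~B. Castelan and E.~F. Infante, \emph{On a functional equation arising in the
stability theory of difference-differential equations}, Quart. Appl. Math.
\textbf{35} (1977), 311--319.

\bibitem{EM}
A.~V. Egorov and S.~Mondi\'e, \emph{A stability criterion for the single delay
equation in terms of the Lyapunov matrix}, Vestnik St. Petersburg Univ., Ser.~10
(2013), no.~1, 106--115.

\bibitem{GF}
I.~M. Gelfand and S.~V. Fomin, \emph{Calculus of Variations}, Prentice-Hall,
1963.

\bibitem{HoRussell}
L.~F. Ho and D.~L. Russell, \emph{Admissible input elements for systems in
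Hilbert space and a Carleson measure criterion}, SIAM J. Control Optim.
\textbf{21} (1983), 614--640; erratum, 985--986.

\bibitem{IW}
E.~F. Infante and J.~A. Walker, \emph{A Liapunov functional for a scalar
differential difference equation}, Proc. Roy. Soc. Edinburgh Sect.~A \textbf{79}
(1977/78), 307--316.

\bibitem{JVM}
E.~Jarlebring, J.~Vanbiervliet and W.~Michiels, \emph{Characterizing and
computing the $\mathcal H_2$ norm of time-delay systems by solving the delay
Lyapunov equation}, IEEE Trans. Automat. Control \textbf{56} (2011), 814--825.

\bibitem{KPZ}
R.~Kapica, J.~R. Partington and R.~Zawiski, \emph{Admissibility of retarded
diagonal systems with one-dimensional input space}, arXiv:2207.00662 (2022).

\bibitem{KZ}
R.~Kapica and R.~Zawiski, \emph{Conditions for asymptotic stability of first
order scalar differential-difference equation with complex coefficients}, Arch.
Control Sci. \textbf{33} (2023), 607--629.

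\bibitem{Kharitonov}
V.~L. Kharitonov, \emph{Time-Delay Systems: Lyapunov Functionals and Matrices},
Birkh\"auser, 2013.

\bibitem{KM}
U.~K\"uchler and B.~Mensch, \emph{Langevin's stochastic differential equation
extended by a time-delayed term}, Stochastics Stochastics Rep. \textbf{40}
(1992), 23--42.

\bibitem{PZ}
J.~R. Partington and R.~Zawiski, \emph{Admissibility of diagonal state-delayed
systems with a one-dimensional input space}, Complex Anal. Oper. Theory
\textbf{13} (2019), 2463--2485.

\bibitem{Sakhnovich}
L.~A. Sakhnovich, \emph{Operational bezutiant in the theory of separation of
roots of entire functions}, Funct. Anal. Appl. \textbf{10} (1976), 45--51.

\bibitem{TW}
M.~Tucsnak and G.~Weiss, \emph{Observation and Control for Operator Semigroups},
Birkh\"auser, 2009.

\bibitem{WM}
K.~Walton and J.~E. Marshall, \emph{Closed form solutions for time delay
systems' cost functionals}, Internat. J. Control \textbf{39} (1984), 1063--1071.

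\bibitem{Weiss}
G.~Weiss, \emph{Admissibility of input elements for diagonal semigroups on
$l^2$}, Systems Control Lett. \textbf{10} (1988), 79--82.

\bibitem{WT}
J.~C. Willems and H.~L. Trentelman, \emph{On quadratic differential forms}, SIAM
J. Control Optim. \textbf{36} (1998), 1703--1749.

\end{thebibliography}

\end{document}
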